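# AN EXACT EXISTENCE TEST FOR SEMIALGEBRAIC QUASICONVEX PROGRAMS WITH A FIXED NUMBER OF NONLINEAR TERMS

Claude

*Autonomous unpublished manuscript*

### Abstract

A quasiconvex semialgebraic function of $k$ affine forms is to be minimized, subject to any number of linear inequalities and to $p$ constraints bounding square roots of semidefinite quadratic forms of any rank. For fixed $k$ and $p$, a procedure is given which finds the infimum, decides whether it is attained, and returns an optimal solution when there is one. The number of real operations and of linear programs used is polynomial in the number of coefficients and independent of their values. Extracting the real roots of a polynomial in one variable counts as an operation. No constraint qualification, boundedness or continuity is assumed.

### 1. Introduction

Objective functions containing square roots of semidefinite forms came from the work of Sinha [15] on stochastic linear programming, and were studied further by Mond [9]. Craven, Mond and Parida [4] asked how one can tell whether the problem

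$$(P):\quad \text{Minimize } F(x)=f(x)+\sum_{j=1}^p (x^TB_jx)^{1/2}\quad\text{subject to } x\ge 0,\ g(x)\ge 0,$$

with each $B_j$ positive semidefinite, has an optimal solution. Under pseudoconvexity hypotheses and a Slater condition, they showed that one feasible point with a strictly positive gradient is enough. Their examples show that such a point need not exist when (P) is solvable. For general polynomial programs, deciding existence is NP-hard [1].

The aim here is a test which always gives the answer, and whose cost does not grow as the data approach a degenerate case. The test is an algorithm, and it also solves the program. It applies to the problem

$$(Q):\quad \text{Minimize } \phi(y(x))\quad\text{subject to } z_j(x)\ge 0\ (1\le j\le N),\quad \|h_i(x)\|\le s_i(x)\ (1\le i\le p).$$

Here $x\in R^n$ and the norm is Euclidean. The functions $z_j,s_i$, the vector functions $h_i$, and $y:R^n\to R^k$ are affine. The function $\phi:R^k\to R\cup\{+\infty\}$ is semialgebraic and quasiconvex; its infinite values allow any convex semialgebraic constraint on $y(x)$. Only $k$ and $p$ are fixed. The numbers $n$ and $N$, the ranks of the $h_i$, and the number and degrees of the polynomials describing $\phi$ are unrestricted.

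Theorem 1 shows that (Q), including the existence question, is settled by polynomially many arithmetic operations, comparisons, root extractions and linear programs. Smale's ninth problem, on solving linear programs in polynomially many arithmetic operations, was resolved in 2026 by OpenAI; see [19] for an account and an explicit bound. With such an algorithm substituted, the whole procedure is polynomial in the real-number model with root extraction. The proofs below do not depend on that result. Corollary 1 treats (P) when $p$ is fixed and the nonquadratic data are semialgebraic functions of a fixed number of affine forms.

The difficulty is already present for $k=2$ and $p=0$. The image of a polyhedron under $y$ may have exponentially many vertices, clustered arbitrarily closely, so bisection gives no bound independent of the data. Instead we record the largest value of each slack $z_j$ on the current level set, and extrapolate it from earlier level sets. An algebraic dependence argument shows that, within polynomially many rounds, all these extrapolations are adequate at once. The linear inequalities can then be replaced by one ellipsoid. The resulting problem locates a simpler subproblem that contains a better point.

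### 2. Preliminaries

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers, or the listing of the real roots of a nonzero polynomial in one variable. A *linear program* is a call which returns a solution of a system of weak linear inequalities, or reports that there is none.

A semialgebraic set is given by a quantifier-free formula whose polynomials are written densely. A semialgebraic function is given by its graph, and is $+\infty$ where the graph assigns no value. The *size* of an input is the number of its symbols, each real coefficient counting as one. A procedure is *fast* if it uses polynomially many operations and polynomially many linear programs of polynomial size. These polynomials may depend on $k$ and $p$, and a *bounded number* means a number bounded in terms of $k$ and $p$. Logarithms are to base 2.

Two standard facts on quantifier elimination over the reals will be used (see [3, Chapter 14] and [14]).

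**(E1)** For a formula in a bounded number of variables, an equivalent quantifier-free formula can be computed in polynomially many arithmetic operations and comparisons. With root extraction one can therefore find a point of a semialgebraic set of bounded dimension, and the infimum of a semialgebraic subset of $R$.

**(E2)** Consider a formula with integer coefficients and a bounded number of quantifier blocks. Suppose that its numbers of variables and atoms, its degrees, and the binary lengths of its coefficients are at most $\nu$. Then it is equivalent to a quantifier-free formula whose degrees and coefficient lengths are at most $2^{\mathrm{poly}(\nu)}$.

Let $\alpha\in R^m$. A positive number $v$ is *simple over* $\alpha$ if it is the only solution of a formula $\Theta(\alpha,v)$ as in (E2). In each application, $\alpha$ lists the real data of the subproblem at hand and $\nu$ is polynomial in their number. It will not matter how those data were obtained. A quotient of two simple numbers is simple, with one more quantifier block and a constant multiple of $\nu$.

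A set is *elementary* if it has the form

$$E=\{x: Ax=b,\ (y(x),q(x))\in\Omega\}.$$

Here $y$ is any affine map with a bounded number of components, and $q$ consists of a bounded number of squared norms of affine maps. The set $\Omega$ is semialgebraic, and membership in it is preserved when a $q$-coordinate is decreased. There may be any number of equations. A function $\Phi(x)=\psi(y(x),q(x))$ is *elementary* if $\psi$ is semialgebraic and nondecreasing in $q$. Thus the objective of (Q), put equal to $+\infty$ where a norm constraint fails, is elementary and quasiconvex.

**LEMMA 1.** *For an elementary set $E$, a description of $y(E)$ can be computed fast. This also holds uniformly in a bounded number of parameters occurring in $\Omega$. If $E$ is nonempty, a point of $E$ can be found fast.*

**PROOF.** The equations $Ax=b$, $y(x)=\eta$ are solvable for $\eta$ in an affine subspace, with solutions $x(\eta)+W\xi$, where $x(\eta)$ is affine. Discard the directions of $\xi$ along which all the $q_i$ are constant. For $\lambda>0$, the function $\lambda^Tq$ is then strictly convex in $\xi$. Its minimum $\gamma(\lambda,\eta)$ is a rational function of degree $O(n)$ in a bounded number of variables, which can be computed by Cramer's rule and interpolation.

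The set $G=\{\zeta: q(x(\eta)+W\xi)\le\zeta\text{ for some }\xi\}$ is convex. It is closed, since $\sum q_i$ is coercive in $\xi$. A point outside $G$ is strictly separated from it by some $\lambda\ge0$. As $G$ lies in the nonnegative orthant, we may take $\lambda>0$. Hence $\eta\in y(E)$ exactly when $\eta$ lies in the affine subspace and

$$\exists\zeta\ \big[(\eta,\zeta)\in\Omega\ \text{ and }\ \lambda^T\zeta\ge\gamma(\lambda,\eta)\text{ for all }\lambda>0\big].$$

Now apply (E1). To find a point, append $x_1$ to $y$, choose a possible value of $x_1$, and add it to the equations. Repeat with $x_2,\dots,x_n$. ∎

In particular, the range of an affine function on $E$ and the infimum of an elementary function on $E$ can be computed fast.

Let $\Pi=\{x:z_j(x)\ge0,\ 1\le j\le N\}$, where we may suppose $N\ge1$. For an elementary quasiconvex function $\Phi$, put

$$X(t)=\{x\in\Pi:\Phi(x)<t\},\qquad \sigma_j(t)=\sup\{z_j(x):x\in X(t)\}.$$

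For $Z\subset\{1,\dots,N\}$, let $v(Z)$ be the infimum of $\Phi$ on $\{x:z_j(x)=0,\ j\in Z\}$.

**LEMMA 2.** *Given $x^0\in\Pi$ with $\Phi(x^0)<\infty$, one can find fast a set $Z$ for which*

$$U=\{x:z_j(x)=0\ (j\in Z),\ \Phi(x)\le\Phi(x^0)\}$$

*is nonempty and contained in $\Pi$. Hence $\inf_\Pi\Phi\le v(Z)=\inf_U\Phi\le\Phi(x^0)$.*

**PROOF.** Start with $Z=\emptyset$ and $x=x^0$, and maintain $x\in U\cap\Pi$. By Lemma 1, look for $j$ and $x'\in U$ with $z_j(x')<0$. If there are none, stop. Otherwise replace $x$ by the last point of the segment $[x,x']$ lying in $\Pi$. This point is in the convex set $U$. Some $z_i$ with $z_i(x')<0$ vanishes there, and $i\notin Z$. Add $i$ to $Z$. There are at most $N$ such steps. ∎

A number $v(Z)$ obtained in this way, together with its set $U$, is called a *face value*. It may be $-\infty$. Its defining formula involves only $Z$ and the data of $\Phi$ and $\Pi$, and does not involve $x^0$.

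The following conditions on (P) will be used. In them $y:R^n\to R^k$ is affine.

**CONDITION 1.** *We have $p\le k$, and each non-affine $g_i$ is of one of two kinds. Those of the first kind, at most $k$ in number, are concave quadratics. Those of the second kind are semialgebraic functions of $y(x)$ which are quasiconcave (for instance pseudoconcave) on $R^n_+$.*

Let $X^+$ be the set defined by $x\ge0$ and the constraints of the second kind.

**CONDITION 2.** *For some semialgebraic $f_0$, one of the following holds.*

*(i) $f(x)=f_0(y(x))+x^TB_0x$, where $B_0$ is positive semidefinite and $f_0(y(x))$ is convex on $X^+$.*

*(ii) $F(x)=f_0(y(x))$, and $F$ is quasiconvex on $X^+$.*

### 3. Main results

Say that a number $v\ge1$ has *class* $0$ if $\log v<1$, and class $i\ge1$ if $2^{i-1}\le\log v<2^i$.

**LEMMA 3.** *The numbers $v\ge 1$ that are simple over $\alpha$ occupy at most $\mathrm{poly}(\nu)$ classes. The bound does not depend on the value of $\alpha$.*

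**PROOF.** Let $v$ be simple. It is an isolated solution of the quantifier-free formula given by (E2). Hence it is a root of a polynomial $\sum_e P_e(\alpha)v^e$ whose coefficients are not all zero. The $P_e$ are integer polynomials. For some $\Delta=2^{\mathrm{poly}(\nu)}$, all degrees are at most $\Delta$, and the absolute values of the coefficients of each $P_e$ have sum at most $2^\Delta$.

The largest term of a vanishing sum of at most $\Delta+1$ terms is at most $\Delta$ times the next largest. So there are an integer $c$ with $1\le c\le\Delta$, and two of the $P_e$, say $P$ and $Q$, neither vanishing at $\alpha$, such that

$$\big|\,c\log v-\log|P(\alpha)/Q(\alpha)|\,\big|\le\log\Delta. \tag{3.1}$$

Take $\mu=m+2$ simple numbers $v_i$, with corresponding $c_i,P_i,Q_i$. Put $J=2(\mu\Delta)^{m+1}$, and consider the polynomials

$$R_e=\prod_{i=1}^\mu P_i^{e_i}Q_i^{J-e_i},\qquad e\in\{0,\dots,J\}^\mu .$$

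A sum of a subfamily of them has at most $(\mu J\Delta+1)^m$ coefficients, each of absolute value at most $2^{2\mu J\Delta}$. The logarithm of the number of possible sums is therefore at most

$$2(\mu J\Delta+1)^{m+1}<(J+1)^\mu .$$

Thus two different subfamilies have the same sum, and the $R_e$ satisfy a nontrivial relation with coefficients $0,\pm1$. No $R_e$ vanishes at $\alpha$. Hence, for two different indices $e,e'$, the numbers $|R_e(\alpha)|$ and $|R_{e'}(\alpha)|$ are within a factor $(J+1)^\mu$ of each other. Put $n_i=c_i(e_i-e_i')$ and $H=2\mu J\Delta$. By (3.1),

$$\Big|\sum_i n_i\log v_i\Big|\le H, \tag{3.2}$$

where the integers $n_i$ are not all zero and $|n_i|\le H$.

If more than $(\mu+1)(\log(2\mu H)+3)$ classes were occupied, we could choose the $v_i$ with $\log v_1\ge2\mu H$ and $\log v_{i+1}\ge2\mu H\log v_i$. For the last $i$ with $n_i\ne0$, the left side of (3.2) would be at least $\frac12\log v_i>H$. This is impossible. Since $\mu$ and $\log H$ are polynomial in $\nu$, the lemma follows. ∎

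Write $\mathrm{ext}(u',u)=u^2/u'$ when $u$ and $u'$ are finite and positive, and $\mathrm{ext}(u',u)=u$ otherwise.

**LEMMA 4.** *Let $u_j(0)\ge\dots\ge u_j(T)$, $1\le j\le N$, be sequences each of whose terms is $0$, $\infty$, or simple over $\alpha$. If $T$ exceeds a certain polynomial in $\nu,N,M$, then there are indices $a\le r$ and $b\ge r+M$ such that*

$$\tfrac12u_j(b)\le\mathrm{ext}(u_j(a),u_j(r))\le2u_j(r+M)\quad\text{for all }j. \tag{3.3}$$

**PROOF.** By Lemma 3, the quotients $\ge 1$ of finite positive terms occupy at most $\beta=\mathrm{poly}(\nu)$ classes. Suppose that $T\ge(2N+1)(N\beta)^2(M+1)$. We pass three times to a subinterval of the indices.

First split the indices into at most $2N+1$ intervals, on each of which every sequence is always zero, always infinite, or always finite and positive. Keep the longest, and let $b$ be its last index. Sequences of the first two types will satisfy (3.3) trivially, so we discard them.

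Next, the class of $u_j(i)/u_j(b)$ is monotone in $i$. Split into at most $N\beta$ intervals on which all these classes are constant. Keep the longest, and let $a$ be its first index.

Finally do the same for the classes of $u_j(a)/u_j(i)$. The interval kept has at least $M+1$ indices. Let $r$ be its first.

Fix $j$, and write $D(i)=\log(u_j(a)/u_j(i))$. By the second choice, either $D(b)<1$ or $D(b)-D(r)>D(b)/2$. By the third, either $D(r+M)<1$ or $D(r+M)<2D(r)$. In all cases

$$D(r+M)-1\le2D(r)\le D(b)+1,$$

which is (3.3). ∎

The first use of Lemma 4 is to estimate a number for which no range is known in advance.

**LEMMA 5.** **(a)** *Let $\sigma\in(0,\infty]$. Call a number in $(0,\sigma]$ a mark if it is simple over $\alpha$ or infinite. Suppose that one mark is known, and that a fast test, given $w>0$, either returns a mark $\ge w/2$ or correctly reports $\sigma\le w$. Then one can find fast a mark $v$ with $\sigma\le4v$. It is the known mark or one returned by the test.*

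**(b)** *Let $E$ be convex and elementary, let $z$ be affine, and let $\sigma=\sup_{E\cap\Pi}z$. Suppose that a point of $E\cap\Pi$ with $z>0$ is known. Suppose also that a fast test, given $w>0$, either finds a point of $E\cap\Pi$ with $z\ge w$ or correctly reports $\sigma\le w$. Then a number $v$ with $v\le\sigma\le4v$ can be found fast.*

**(c)** *Let $v$ be real, and suppose that a point of $X(w)$ can be found fast for every $w>v$. Then a face value $\le v$ can be found fast.*

**PROOF.** (a) Let $v_0$ be the known mark. At stage $r$, stop if $v_r=\infty$ or if the test with $w=4v_r$ reports $\sigma\le w$. Otherwise also test $w=v_r^2/(4v_a)$ for every $a\le r$, and let $v_{r+1}$ be the largest mark returned. Then $v_{r+1}\ge2v_r$.

If the process lasts long enough, Lemma 4 applied to $1/v_r$ with $M=6$ gives

$$\tfrac12v_{r+6}\le v_r^2/v_a\le2v_b<\infty .$$

For this pair $a,r$, the number tested is less than $\sigma$. The test therefore returns a mark at least $v_{r+6}/16\ge2v_{r+1}$, contrary to the choice of $v_{r+1}$.

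(b) Apply Lemma 2 at each point found, to the function equal to $-z$ on $E$ and $+\infty$ elsewhere. (The equations of $E$ can be written as the vanishing of one squared norm, so this function is elementary.) The negatives of the face values are marks. Now use (a).

(c) Append $v$ to the data and take $\sigma=\infty$. Give a face value $t$ the mark $1/(t-v)$ if $t>v$, and the mark $\infty$ otherwise. The test applies Lemma 2 at a point of $X(v+1/w)$. By (a), the mark $\infty$ is reached. ∎

The next lemma is the main step. Diameters and cubes refer to the norm $\|\cdot\|_\infty$, and $\Gamma=96$.

**LEMMA 6.** *Let $\Phi$ be elementary and quasiconvex, and let a point of $\Pi$ with $\Phi<\infty$ be known. Let $\Lambda:R^n\to R^l$ be affine and bounded on $\{\Phi<t\}$ for each real $t$. Suppose that the following procedures are fast.*

**(T)** *Given a finite face value $t$, find a point of $X(t)$ or report that there is none.*

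**(W)** *Given $t$ and a point of $X(t)$, find numbers $e_j$ with $\sigma_j(t)\le e_j\le\Gamma\sigma_j(t)$.*

**(S)** *Given $c\in R^l$, $\delta\ge0$ and an integer $L\ge1$ (in unary), return $v\in[\inf_\Pi\Phi,+\infty]$ and a fast means of finding a point of $X(w)$ for each $w>v$. It is required that $v<t$ whenever $\Lambda(X(t))$ meets the cube of centre $c$ and radius $\delta$ and has diameter at least $\delta/L$.*

*Then $\inf_\Pi\Phi$ can be computed fast. If finite, it is obtained as a face value.*

**PROOF.** We construct face values $t_0>t_1>\cdots$, beginning with Lemma 2. If the value $-\infty$ ever occurs, it is the infimum and we stop. Put

$$\theta=1/(16\Gamma^3N^2),\qquad L=4/\theta .$$

In round $r'$, apply (T) to $t_{r'}$. If $X(t_{r'})$ is empty, then $t_{r'}$ is the infimum. Otherwise Lemma 2 gives a smaller face value, and (W) gives estimates $e_j(r')$. Then do the following for every triple with $a\le r\le a'\le r'$.

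1. Put $\hat\sigma_j=2\Gamma\,\mathrm{ext}(e_j(a),e_j(r))$, and
$$V=\Big\{x:\ z_j(x)=0\text{ if }\hat\sigma_j=0,\quad \sum_{0<\hat\sigma_j<\infty}\big(z_j(x)/\hat\sigma_j\big)^2\le N\Big\}.$$
2. Put $A(t)=\{x\in V:\Phi(x)<t\}$, and let $d(t)$ be the diameter of $\Lambda(A(t))$. Put $\delta=2\,\mathrm{ext}(d(t_{a'}),d(t_{r'}))$.
3. Choose $t'$ such that $A(t')\ne\emptyset$ and $d(t')\le\delta$, and choose $c\in\Lambda(A(t'))$.
4. Apply (S) to $c,\delta,L$. If the result $v$ is finite, obtain a face value $\le v$ by Lemma 5(c).

The triple is skipped if $A(t_{r'})$ is empty or no $t'$ exists. The sets $A(t)$ are elementary, so Lemma 1, applied to each coordinate of $\Lambda$, shows that steps 2 and 3 are fast. Let $t_{r'+1}$ be the least face value found in the round.

It remains to bound the number of rounds. Suppose that $X(t_0),\dots,X(t_T)$ are nonempty. Each $\sigma_j(t_i)$ is zero, infinite or simple over the data. For a fixed $V$, each $d(t_i)$ is zero or simple over the data together with the finite $\hat\sigma_j$. Because the $t_i$ are face values, the sizes of the defining formulas do not depend on $i$.

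Choose $M$, of polynomial size, so large that Lemma 4 (with $1$ in place of its $M$) applies to any $M+1$ consecutive terms $d(t_i)$. If $T$ exceeds a suitable polynomial, Lemma 4 applied to the $\sigma_j(t_i)$ gives indices $a,r,b$ for which

$$\sigma_j(t_b)\le\hat\sigma_j\le4\Gamma^3\sigma_j(t_{r+M})\quad\text{for all }j. \tag{3.4}$$

Fix the corresponding $V$. The left inequality gives $X(t_b)\subset V$.

We show that the right inequality gives

$$\operatorname{diam}\Lambda(X(t))\ge\theta\,d(t)\qquad\text{for }t\ge t_{r+M}. \tag{3.5}$$

Let $x',x''\in A(t)$. By averaging $N$ points of $X(t)$, choose $\bar x\in X(t)$ such that

- $z_j(\bar x)\ge\sigma_j(t)/(2N)$ when $\sigma_j(t)$ is finite;
- $z_j(\bar x)\ge|z_j(x')|+|z_j(x'')|$ when $\sigma_j(t)$ is infinite.

In the finite case $|z_j(x')|\le N\hat\sigma_j\le4\Gamma^3N\sigma_j(t)$, and so

$$(1-\theta)z_j(\bar x)+\theta z_j(x')\ge\frac{\sigma_j(t)}{4N}-4\theta\Gamma^3N\sigma_j(t)=0 .$$

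The left side is also nonnegative in the infinite case. By quasiconvexity, $(1-\theta)\bar x+\theta x'$ belongs to $X(t)$, and likewise for $x''$. This proves (3.5).

Now apply Lemma 4 to $d(t_r),\dots,d(t_{r+M})$. We obtain $r\le a'\le r'<b'\le r+M$ such that the number $\delta$ of step 2 satisfies

$$d(t_{b'})\le\delta\le4d(t_{r'+1}).$$

The triple $a,r,a'$ is not skipped in round $r'$, since $t_{b'}$ is a possible choice of $t'$. Whatever choice is made, the sets $A(t')$ and $A(t_{b'})$ are nested. The image under $\Lambda$ of the larger has diameter at most $\delta$, and contains both $c$ and $\Lambda(X(t_b))$. Since $\emptyset\ne X(t_b)\subset X(t_{r'+1})$, the cube of centre $c$ and radius $\delta$ meets $\Lambda(X(t_{r'+1}))$. By (3.5), the latter set has diameter at least $\delta/L$.

Hence (S) returns $v<t_{r'+1}$. But $t_{r'+1}\le v$ by construction. This contradiction completes the proof. ∎

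**THEOREM 1.** *Fix $k$ and $p$, and let $\phi:R^k\to R\cup\{+\infty\}$ be quasiconvex and semialgebraic. There is a fast procedure which computes the infimum of (Q) in $[-\infty,+\infty]$, decides whether (Q) has an optimal solution, and returns one if so.*

**PROOF.** Denote this task by $\mathrm{Opt}(p,k)$. Denote by $\mathrm{Feas}(p,k)$ the task of finding a solution, or reporting that there is none, of a system consisting of weak and strict linear inequalities, $p$ norm constraints, and a condition $y(x)\in K$. Here $K\subset R^k$ is any convex semialgebraic set, not necessarily closed.

We show that both tasks are fast, by induction on $p$ and, for each $p$, on $k$. The induction has bounded depth, so the polynomial bounds compose. To *homogenize* a system is to substitute $x=x'/\tau$ with $\tau>0$ and multiply each constraint by $\tau$.

The task $\mathrm{Feas}(0,0)$ is one linear program: homogenize, and replace each "$>0$" by "$\ge1$". Also $\mathrm{Opt}(p,0)$ reduces to $\mathrm{Feas}(p,0)$, since its objective is constant.

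**Step 1: procedure (T) for a squared distance.** Let $C$ be defined by weak linear inequalities and $p'$ norm constraints, where $\mathrm{Feas}(p',0)$ is fast. Let

$$\Phi(x)=\operatorname{dist}(h(x),K)^2$$

where the norm constraints hold, and $\Phi=+\infty$ elsewhere. Here $h$ is affine, and either $K=\{0\}$, or $h$ has a bounded number of components and $K$ is a nonempty compact convex semialgebraic set.

Let $t$ be a face value, with its set $U$. The closure of $h(U)$ is compact, so it contains a point $\eta$ with $\operatorname{dist}(\eta,K)^2=t$. In bounded dimension, Lemma 1 and (E1) find one. If $K=\{0\}$, then $\eta$ is unique. Its coordinate $\eta_i$ is the only number such that, for every $\varepsilon>0$, some $x\in U$ has $\Phi(x)<t+\varepsilon$ and $|h(x)_i-\eta_i|<\varepsilon$. So Lemma 1 and (E1) again apply.

The squared distance to $K$ is convex and differentiable. Let $\omega$ be its gradient at $\eta$, and look for $x'\in C$ with $\omega^T(h(x')-\eta)<0$. If there is none, then $X(t)$ is empty by convexity. Otherwise find a point $\eta'$ of the segment $[\eta,h(x')]$ with $\operatorname{dist}(\eta',K)^2<t$, and a cube of positive radius about $\eta'$ on which this inequality persists. Since $\eta'\in\operatorname{cl}h(C)$, the task $\mathrm{Feas}(p',0)$ finds $x\in C$ with $h(x)$ in that cube. This supplies (T).

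Consequently, once (W) and (S) are supplied, Lemma 6 yields a point of $\operatorname{cl}h(C)$ nearest to $K$. If some of the inequalities are made strict and the system remains solvable, this closure is unchanged.

**Step 2: $\mathrm{Feas}(p,0)$ for $p\ge1$.** Homogenize. The case $s_p=0$, $h_p=0$ is an instance of $\mathrm{Feas}(p-1,0)$. In the remaining case we may normalize $s_p=1$. Write $h=h_p$. Let $C^0$ be the set defined by all the constraints except $\|h\|\le1$, which we may suppose nonempty. Let $C$ be the same set with its strict inequalities made weak.

It suffices to find the point $\eta$ of least norm in $\operatorname{cl}h(C)$. If $\|\eta\|>1$, there is no solution. If $\|\eta\|=1$, the solutions are the points of $C^0$ with $h=\eta$. If $\|\eta\|<1$, any point of $C^0$ with $h$ in a small cube about $\eta$ is a solution. The last two cases are instances of $\mathrm{Feas}(p-1,0)$.

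We use Step 1 with $K=\{0\}$, and Lemma 6 with $\Lambda=h$. On a cube of radius $\rho$ in $R^l$, interpolate the square of each coordinate linearly, at nodes spaced $\rho/(Jl)$ apart. The sum $\pi$ of the interpolants is convex, and

$$0\le\pi(h)-\|h\|^2\le\rho^2/(4J^2).$$

With $l$ additional variables, an upper bound on $\pi$ becomes a system of linear inequalities. Also, for $x,x'\in C$,

$$\Phi\big(\tfrac12(x+x')\big)=\tfrac12\big(\Phi(x)+\Phi(x')\big)-\tfrac14\|h(x)-h(x')\|^2. \tag{3.6}$$

*Procedure (S).* If $\delta=0$, test whether $c\in h(C)$, and return $\|c\|^2$ or $+\infty$ accordingly. If $\delta>0$, take the cube of centre $c$ and radius $2\delta$, with $J=6L$. By $\mathrm{Opt}(p-1,1)$, compute the infimum $v$ of $\pi(h(x))$ over the $x\in C$ with $h(x)$ in this cube. For $w>v$, the task $\mathrm{Feas}(p-1,0)$ finds such a point with $\pi<w$.

Suppose that $t$ is as in (S). Then there are $x,x'\in X(t)$ with $\|h(x)-c\|_\infty\le\delta$ and $\|h(x)-h(x')\|_\infty=\delta/(3L)$. By (3.6), their midpoint has $\Phi<t-\delta^2/(36L^2)$. Hence it has $\pi<t$, and so $v<t$.

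*Procedure (W).* Let $x^1\in X(t)$ be given, and put $\gamma=t-\inf_C\Phi$. By (3.6), any two points of $h(X(t))$ are within $2\sqrt\gamma$ of each other. We first estimate $\gamma$ by Lemma 5(a), using the marks $t-v(Z)$.

If $\gamma>w$, choose $x'\in C$ with $\Phi(x')\le t-3\gamma/4$. The point $x^1+(w/\gamma)(x'-x^1)$ has $\Phi\le t-3w/4$, and its image is within $2\sqrt w$ of $h(x^1)$. The test is therefore to seek $x\in C$ with $\pi\le t-w/2$, on the cube of centre $h(x^1)$ and radius $2\sqrt w$, with $J=2$. Failure shows that $\gamma\le w$. Success, followed by Lemma 2, gives a mark $\ge w/2$.

We obtain $v\le\gamma\le4v$. The corresponding set $U$ supplies $x^2\in C$ with $\Phi(x^2)\le t-v/2$. Take the cube of centre $h(x^2)$ and radius $4\sqrt v$, with $J=6$. The set

$$X'=\{x\in C: h(x)\text{ lies in this cube},\ \pi(h(x))\le t-v/8\}$$

satisfies $\frac12(x^2+X(t))\subset X'\subset X(t)$. So we may take $e_j=2\sup_{X'}z_j$, computed by $\mathrm{Opt}(p-1,1)$. This completes Step 2.

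**Step 3: two preparations for $k\ge1$.** First, we may assume that $K$, or the set where $\phi$ is finite, is bounded. To see this, divide $R^k$ into $2k+1$ polyhedra according to which of $1,\pm y_1,\dots,\pm y_k$ is largest, and treat each separately. The first is a cube. Where $\pm y_i$ is largest, homogenize with $\tau=1/(\pm y_i)$, so that the homogenized form of $\pm y_i$ equals $1$. As new forms take $\tau$ and the homogenized $y_j$, $j\ne i$. These $k$ forms lie in $[-1,1]$, and they determine $y$ by a projective map which preserves convexity. Transport $K$ or $\phi$ by this map. Outside the image of the polyhedron, in particular where $\tau\le0$, put $\phi=+\infty$.

Secondly, suppose that $\Phi$ is a quasiconvex semialgebraic function of $y(x)$, restricted by the $p$ norm constraints. Then (S) is available with $\Lambda=y_1$. Namely, apply $\mathrm{Opt}(p,k-1)$ on each of the sections

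$$y_1=c+i\delta/(2L),\qquad i=-4L,\dots,4L,$$

and return the least infimum. Points are supplied by $\mathrm{Feas}(p,k-1)$. An interval of length at least $\delta/L$ which meets $[c-\delta,c+\delta]$ contains one of these values of $y_1$. This gives the property required in (S).

**Step 4: $\mathrm{Feas}(p,k)$ for $k\ge1$.** Let $C^0$ be defined by all the constraints except $y(x)\in K$, and let $C$ be its weak version. We may suppose that $C^0$ and $K$ are nonempty and that $K$ is bounded. Put $S=y(C^0)$. Apply Lemma 6 to the squared distance from $y(x)$ to $\operatorname{cl}K$, with $\Lambda=y_1$. Steps 1 and 3 supply (T) and (S).

*Procedure (W).* Let $x^1\in X(t)$ and $u^1=y_1(x^1)$. Estimate the suprema of $\pm(y_1-u^1)$ on $X(t)$ by Lemma 5(b), as follows. To begin, seek a point of $C$ where $\pm(y_1-u^1)>0$. If there is none, the supremum is zero. Otherwise, by continuity, a point near $x^1$ on the joining segment lies in $X(t)$. The test for $w$ is $\mathrm{Feas}(p,k-1)$ on the section $y_1=u^1\pm w$.

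Let $v$ be the larger of the two estimates, and put $u=u^1\pm v/2$ on the corresponding side. The interval $y_1(X(t))$ has length at most $8v$, and $u$ is at distance at least $v/2$ from each of its ends. Any $x\in X(t)$ with $y_1(x)\ne u$ can thus be joined to a point of $X(t)$ on the other side of $u$ with $|y_1-u|=v/3$. The segment crosses the section $y_1=u$ at a point in which $x$ has weight at least $1/24$.

Hence the supremum of $z_j$ on this section of $X(t)$ is at least $\sigma_j(t)/24$. By $\mathrm{Feas}(p,k-1)$ we decide whether it is zero, and if not we estimate it by Lemma 5(b). Multiplying the estimate by $96$ gives $e_j$.

We now have a point $\eta\in\operatorname{cl}S$ nearest to $\operatorname{cl}K$. If $\eta\notin\operatorname{cl}K$, there is no solution. Otherwise define the convex cones

$$D_K=\{\tau(\zeta-\eta):\tau>0,\ \zeta\in K\},\qquad D_S=\{\tau(\zeta-\eta):\tau>0,\ \zeta\in S\},$$

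and put $D=D_K\cap D_S$. Then $K\cap S\subset\eta+D$.

Let $\ell$ be a nonzero linear form. Finding $d\in D$ with $\ell(d)=1$ is an instance of $\mathrm{Feas}(p,k-1)$. Indeed, after $C^0$ is homogenized, $d=\tau(y(x)-\eta)$ is linear in the variables, and it is confined to a hyperplane. Apply this repeatedly, with $\pm\ell$ running through a basis of the forms that vanish on the vectors already found. We obtain a basis $d_1,\dots,d_r\in D$ of the span of $D$, with known $\tau_i>0$ such that $\eta+d_i/\tau_i\in S$.

If $r<k$, then $K\cap S$ lies in a known hyperplane, and $\mathrm{Feas}(p,k-1)$ finishes the task.

If $r=k$, consider $\zeta=\eta+\varepsilon\sum d_i$, where $\varepsilon>0$. When $\varepsilon\sum\tau_i<1$, this point is interior to the simplex with vertices $\eta$ and $\eta+d_i/\tau_i$. That simplex lies in $\operatorname{cl}S$. A convex set contains the interior of its closure, so $\zeta\in S$. In the same way, $\zeta\in K$ for all small $\varepsilon$. Choose such an $\varepsilon$ by (E1), and find $x\in C^0$ with $y(x)=\zeta$ by $\mathrm{Feas}(p,0)$.

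**Step 5: $\mathrm{Opt}(p,k)$ for $k\ge1$.** By Step 3, the set where $\phi$ is finite may be taken bounded. Use $\mathrm{Feas}(p,k)$ to find a feasible point with finite objective. If there is none, the infimum is $+\infty$. Otherwise apply Lemma 6 with $\Lambda=y_1$.

Procedure (T) is $\mathrm{Feas}(p,k)$ with $K=\{\phi<t\}$. For (W), use the same task with $z_j>0$ added, to decide whether $\sigma_j(t)=0$. If it is not, apply Lemma 5(b), testing with $z_j\ge w$, and multiply the estimate by $4$. Procedure (S) was given in Step 3.

This yields the infimum $t^*$. If it is finite, $\mathrm{Feas}(p,k)$ with $K=\{\phi\le t^*\}$ either returns an optimal solution or shows that none exists. ∎

**COROLLARY 1.** *Fix $k$, and assume Conditions 1 and 2, with the representations named there given as input. Then a fast procedure determines whether (P) is infeasible, is unbounded below, has a finite infimum which is not attained, or has an optimal solution. It returns the infimum, and an optimal solution in the last case.*

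**PROOF.** By Carathéodory's theorem, $y(R^n_+)$ is a union of polynomially many translated simplicial cones. Hence $Y=y(X^+)$ has a semialgebraic description which can be computed fast. The set $X^+$ is convex, and so is $Y$. For $x\ge0$, the constraints of the second kind are equivalent to $y(x)\in Y$.

Factor each semidefinite matrix as $H^TH$. An inequality $\|h\|^2\le s$ is equivalent to $\|(2h,s-1)\|\le s+1$. This deals with the constraints of the first kind.

In case (ii), take $\phi=f_0$ on $Y$, and $+\infty$ elsewhere. In case (i), add variables $s_0\ge x^TB_0x$ and $s_j\ge(x^TB_jx)^{1/2}$, and the form $y_{k+1}=\sum_{j=0}^ps_j$. Take $\phi=f_0+y_{k+1}$ on $Y\times R$, and $+\infty$ elsewhere. In both cases $\phi$ is quasiconvex, and Theorem 1 applies. ∎

**REMARK.** The closest earlier method for a fixed number of nonlinear variables is the parametric search of Megiddo [8]. It was extended to several parameters by Norton, Plotkin and Tardos [10], and to nonlinear concave functions by Toledo [16]. That method simulates a subroutine whose comparisons must be polynomials of small degree in the parameters. Theorem 1 uses linear programming only as a black box, and requires only quasiconvexity.

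Porkolab and Khachiyan [12] treat semidefinite programs in fixed dimension, and Grigoriev and Pasechnik [7] treat sets defined through a fixed number of quadratic forms. Neither result allows both many variables and many linear inequalities. Lemma 1 plays here the part that the method of [7] plays for general quadratic forms.

Theorem 1 includes convex quadratic programming, in the model of Section 2. Strongly polynomial algorithms for separable quadratic objectives with special constraint matrices are given in [17] and [5]. A strongly polynomial reduction in the opposite direction, from linear programming to a least-norm problem, is given in [6].

Several ingredients have precedents. The quantities $\sigma_j(t)$ are the analogue of the max central path of [2], where ellipsoidal trust regions are also used. Lemma 2 is patterned on Wolfe's minor cycles [18]. Lemma 3 uses the pigeonhole argument of Siegel's lemma, and serves the purpose of Goemans' lemma on geometrically decreasing signed sums, as used by Radzik [13]. The linear programming algorithm described in [19] also works with the magnitudes of polynomials in the data, namely minors.

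Three limitations should be noted. The exponent in Theorem 1 grows rapidly with $k$ and $p$. No bound is asserted for the binary length of the intermediate numbers. Finally, quasiconvexity is assumed and is not tested. In Corollary 1 it is needed on $X^+$, which may be larger than the feasible set.

**Example (A)** Minimize $(x_1^2+x_2^2)^{1/2}-x_1+(x_2-b)^2$ subject to $x\ge0$, where $b\ge0$.

The infimum is $0$, and it is attained only when $b=0$. The derivative with respect to $x_1$ is nowhere positive, so the test of [4] gives no information. The recession function is the same for all $b$. Corollary 1 distinguishes the cases, at a cost bounded independently of how small $b$ is.

**Example (B)** Minimize
$$\max_{1\le j\le p}\ \frac{a_j(x)+(x^TB_jx)^{1/2}}{b_j(x)}$$
over a polyhedron, where $a_j,b_j$ are affine and each $b_j$ is positive on the polyhedron.

Introduce $s_j\ge(x^TB_jx)^{1/2}$ and the $2p$ forms $a_j+s_j$ and $b_j$. The objective is quasiconvex in these forms where all $b_j>0$, but in general it is not convex. Theorem 1 applies for each fixed $p$, whatever the ranks of the $B_j$.

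**Example (C)** Let $L(y)$ and $M(y)$ be symmetric matrices, affine in $y\in R^k$. Minimize the largest eigenvalue of $M(y(x))^{-1}L(y(x))$ over a polyhedron, subject to $M(y(x))$ being positive definite.

Definiteness and semidefiniteness are sign conditions on the coefficients of a characteristic polynomial. For fixed $k$ these have polynomial size, so Theorem 1 applies to matrices of any order.

**Example (D)** Take $k=2$, $p=0$ and $\phi(y)=y_1-y_2^2$.

Problem (Q) is then NP-hard [11]. So one cannot expect Theorem 1 to hold without quasiconvexity.
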